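# A Short Proof of Vovk's Theorem on Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

## 1. MAIN RESULT

A learner predicts a sequence of outcomes with the help of $n$ experts. The task is specified by an outcome space $\Omega$, a prediction space $\Gamma$, and a loss function $\lambda:\Omega\times\Gamma\to[0,\infty]$. Following Vovk [11], we attach to each point $(c,a)\in[0,\infty[^2$ a perfect-information game $\mathcal G(c,a)$ between the learner L and the environment E. First E announces $n\ge1$. Then three moves are made at each trial $t=1,2,\dots$:

1. E announces the experts' predictions $\gamma_t(1),\dots,\gamma_t(n)\in\Gamma$.
2. L announces a prediction $\gamma_t\in\Gamma$.
3. E announces an outcome $\omega_t\in\Omega$.

The cumulative losses are $L_t:=\sum_{s\le t}\lambda(\omega_s,\gamma_s)$ and $L_t(i):=\sum_{s\le t}\lambda(\omega_s,\gamma_s(i))$. The winner is L if

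$$L_t\le cL_t(i)+a\ln n\tag{1}$$

for all $t$ and $i$, and E otherwise. Strategies are deterministic. We use the conventions $0\cdot\infty=0$, $e^{-\infty}=0$, $\ln0=-\infty$, and $\inf\emptyset=\infty$.

Let $\mathcal L$ be the set of $(c,a)$ for which L has a winning strategy. Its boundary in the space $[0,\infty[^2$ is the *separation curve*. We work under the four assumptions of [11]; in particular, $\Omega$ is arbitrary and losses may be infinite.

**Assumption 1.** The space $\Gamma$ carries a compact topology.

**Assumption 2.** Every function $\lambda(\omega,\cdot)$ is continuous.

**Assumption 3.** At least one function $\lambda(\cdot,\gamma)$ is finite everywhere.

**Assumption 4.** No function $\lambda(\cdot,\gamma)$ vanishes identically.

A *simple distribution* is a probability distribution $P$ on $\Gamma$ concentrated on a finite set $\operatorname{dom}P:=\{\gamma\mid P(\gamma)>0\}$. For $\beta\in\,]0,1[$ put

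$$c(\beta):=\inf\Big\{c>0\ \Big|\ \forall P\ \exists\delta\in\Gamma\ \forall\omega:\ \lambda(\omega,\delta)\le c\log_\beta\sum_\gamma\beta^{\lambda(\omega,\gamma)}P(\gamma)\Big\},\tag{2}$$

where $P$ ranges over the simple distributions, and put $a(\beta):=c(\beta)/\ln(1/\beta)$. At $\beta=0$ and $\beta=1$ both functions are defined by their limits, which will be shown to exist.

**Theorem 1** (Vovk [11]). *The separation curve equals*

$$\{(c(\beta),a(\beta))\mid\beta\in[0,1]\}\cap[0,\infty[^2 .$$

*If $c\ge c(\beta)$ and $a\ge a(\beta)$ for some $\beta\in[0,1]$, then L has a winning strategy in $\mathcal G(c,a)$. Otherwise E has one.*

The difficult half of this theorem is the lower bound, which in [11] rests on random experts and large deviations. We obtain it from a deterministic strategy, analyzed by the same identity that gives the upper bound.

Call $g:\Omega\to[0,\infty]$ a *superprediction* if $\lambda(\cdot,\delta)\le g$ for some $\delta\in\Gamma$. For $c>0$, $a\ge0$, and a simple distribution $P$, define the *mixture*

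$$g^P_{c,a}(\omega):=\begin{cases}-a\ln\sum_\gamma P(\gamma)\,e^{-c\lambda(\omega,\gamma)/a},&\text{if }a>0,\\[3pt] c\,\min_{\gamma\in\operatorname{dom}P}\lambda(\omega,\gamma),&\text{if }a=0.\end{cases}$$

We will prove Theorem 1 through the following form of it.

**Theorem 2.** *Let $c>0$ and $a\ge0$. If $g^P_{c,a}$ is a superprediction for every simple distribution $P$, then L has a winning strategy in $\mathcal G(c,a)$. Otherwise E has one.*

Section 2 shows the idea on an example, and Section 3 contains three preparatory lemmas. Theorem 2 is proven in Sections 4 and 5, and Theorem 1 is deduced in Section 6. The proofs use no result from the literature. Earlier work is discussed in Section 7.

## 2. AN EXAMPLE

This section is only an illustration. Let $\Omega=\Gamma=\{0,1\}$ and $\lambda(\omega,\gamma)=|\omega-\gamma|$. A function $g$ is a superprediction when $\max(g(0),g(1))\ge1$, and the least favorable $P$ is the uniform one. For $c,a>0$, Theorem 2 therefore says that E wins exactly when

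$$r(a):=e^{1/a}\,\frac{1+e^{-c/a}}2>1 .$$

Suppose this is so, and take $b$ *slightly larger* than $a$, so that still $r(b)>1$. Give expert $i$ the weight $\frac1n e^{(L_t-cL_t(i))/b}$. If E could always divide the experts into two camps of equal weight, one predicting 0 and the other 1, then by contradicting L he would multiply the total weight by $r(b)$ at every trial.

The only obstacle is that a few experts might come to hold much of the weight. But (1) says precisely that no weight exceeds $n^{a/b-1}$, which is tiny for large $n$ because $b>a$. As long as L has not lost, a nearly even division is therefore available, and the total weight grows geometrically. This cannot last, since the same condition bounds the total weight by $n^{a/b}$.

## 3. MIXTURES AND WEIGHTS

Assumptions 1 and 2 are needed only for the first lemma.

**Lemma 1.** *The pointwise limit of a sequence of superpredictions is a superprediction.*

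*Proof.* Let $g_j\to g$ and $\lambda(\cdot,\delta_j)\le g_j$. By compactness, $(\delta_j)$ has a cluster point $\delta$. For each $\omega$, continuity makes $\lambda(\omega,\delta)$ a cluster point of $(\lambda(\omega,\delta_j))$. Hence $\lambda(\omega,\delta)\le\limsup_j\lambda(\omega,\delta_j)\le g(\omega)$. ∎

**Lemma 2.** *For fixed $P$ and $\omega$, the value $g^P_{c,a}(\omega)$ is continuous in $(c,a)\in\,]0,\infty[\,\times[0,\infty[$.*

*Proof.* Let $m$ and $p$ be the minima over $\operatorname{dom}P$ of $\lambda(\omega,\gamma)$ and $P(\gamma)$, respectively. If $m=\infty$, the value is identically $\infty$. If $m<\infty$, continuity is clear where $a>0$. Where $a=0$ it follows from $cm\le g^P_{c,a}(\omega)\le cm+a\ln(1/p)$. ∎

Now consider a play of $\mathcal G(c,a)$ with $c>0$, and fix a parameter $b>0$. Define the *weights* and their sum by

$$w_t(i):=\frac1n\exp\frac{L_t-cL_t(i)}b,\qquad S_t:=\sum_{i=1}^nw_t(i).$$

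Here and in (4) below, $\infty-\infty$ is read as $-\infty$, so an expert has weight 0 exactly when his loss is infinite. We have $S_0=1$, and (1) is equivalent to

$$w_t(i)\le n^{a/b-1}.\tag{3}$$

When $0<S_{t-1}<\infty$, the experts' predictions at trial $t$ define the simple distribution

$$Q_t(\gamma):=\sum_{i:\ \gamma_t(i)=\gamma}\frac{w_{t-1}(i)}{S_{t-1}} .$$

**Lemma 3.** *If $0<S_{t-1}<\infty$, then*

$$S_t=S_{t-1}\exp\frac{\lambda(\omega_t,\gamma_t)-g^{Q_t}_{c,b}(\omega_t)}b.\tag{4}$$

*Proof.* If $g^{Q_t}_{c,b}(\omega_t)=\infty$, every expert of positive weight incurs infinite loss at trial $t$, and both sides vanish. Otherwise

$$S_t=e^{\lambda(\omega_t,\gamma_t)/b}\sum_iw_{t-1}(i)\,e^{-c\lambda(\omega_t,\gamma_t(i))/b},$$

where the sum, after grouping the experts by their predictions, is the positive number $S_{t-1}\exp(-g^{Q_t}_{c,b}(\omega_t)/b)$. ∎

## 4. STRATEGY FOR THE LEARNER

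Suppose that all the mixtures $g^P_{c,a}$ are superpredictions.

If $a>0$, L uses the Aggregating Algorithm [10]: he takes $b:=a$ and chooses $\gamma_t$ with $\lambda(\cdot,\gamma_t)\le g^{Q_t}_{c,a}$. By (4), $S_t\le S_{t-1}$. Thus $w_t(i)\le S_t\le1$, which is (3). Should $S_t$ reach 0, all experts have infinite loss, and (1) holds from then on whatever L does.

If $a=0$, L takes any $P$ with $\operatorname{dom}P=\{\gamma_t(1),\dots,\gamma_t(n)\}$ and chooses $\gamma_t$ with $\lambda(\cdot,\gamma_t)\le g^P_{c,0}$. Then $\lambda(\omega_t,\gamma_t)\le c\lambda(\omega_t,\gamma_t(i))$ for every $i$, and summing over the trials gives (1).

## 5. STRATEGY FOR THE ENVIRONMENT

Suppose that $g^P_{c,a}$ is not a superprediction for some $P$. By Lemma 2, $g^P_{c,a+\varepsilon}+2\varepsilon\to g^P_{c,a}$ pointwise as $\varepsilon\downarrow0$. By Lemma 1, we can therefore fix $\varepsilon>0$ for which $g^P_{c,a+\varepsilon}+2\varepsilon$ is not a superprediction. With $b:=a+\varepsilon$, this means

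$$\forall\delta\in\Gamma\ \exists\omega\in\Omega:\quad\lambda(\omega,\delta)>g^P_{c,b}(\omega)+2\varepsilon.\tag{5}$$

We use the weights with this $b$. Put $\rho:=e^{\varepsilon/b}>1$ and $k:=|\operatorname{dom}P|$. Since $a<b$, E can announce an $n$ so large that $\theta:=n^{a/b-1}$ satisfies

$$1/\rho+k\theta\le1.\tag{6}$$

**Lemma 4.** *If $S_{t-1}\ge1$ and $w_{t-1}(i)\le\theta$ for all $i$, then E can play trial $t$ so that $S_t\ge\rho S_{t-1}$.*

*Proof.* The shares $w_{t-1}(i)/S_{t-1}$ sum to 1, and each is at most $\theta$. For each $\gamma\in\operatorname{dom}P$ in turn, E forms a group by adding unused experts one at a time until their total share is at least $P(\gamma)/\rho$. At every stage the share of this group is less than $P(\gamma)/\rho+\theta$. By (6), all the groups together always have share less than 1, so E never runs out of experts.

The members of the group for $\gamma$ predict $\gamma$, and the remaining experts predict arbitrarily. Then $Q_t\ge P/\rho$, and so

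$$g^{Q_t}_{c,b}\le g^P_{c,b}+b\ln\rho=g^P_{c,b}+\varepsilon .$$

After seeing $\gamma_t$, E uses (5) to choose $\omega_t$ with

$$\lambda(\omega_t,\gamma_t)>g^P_{c,b}(\omega_t)+2\varepsilon\ge g^{Q_t}_{c,b}(\omega_t)+\varepsilon .$$

The strict inequality shows that both mixtures are finite at $\omega_t$. Now (4) gives $S_t\ge e^{\varepsilon/b}S_{t-1}=\rho S_{t-1}$. ∎

Player E follows Lemma 4 until (1) is violated. He can do so because $S_0=1$, the sum keeps increasing, and by (3) condition (1) means that all weights are at most $\theta$. If (1) has held up to and including trial $t$, then

$$e^{\varepsilon t/b}=\rho^t\le S_t\le n\theta=n^{a/b},$$

that is, $t\le(a/\varepsilon)\ln n$. So E wins within $\lfloor(a/\varepsilon)\ln n\rfloor+1$ trials, and Theorem 2 is proven.

## 6. THE SEPARATION CURVE

The two players cannot both have winning strategies. Theorem 2 thus shows that, for $c>0$,

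$$(c,a)\in\mathcal L\iff\text{every }g^P_{c,a}\text{ is a superprediction}.\tag{7}$$

**Lemma 5.** *The set $\mathcal L$ has the following properties.*

(i) *If $(c,a)\in\mathcal L$, $c'\ge c$, and $a'\ge a$, then $(c',a')\in\mathcal L$.*

(ii) *Every $(c,a)\in\mathcal L$ has $c\ge1$.*

(iii) *$\mathcal L$ is closed.*

*Proof.* Property (i) is immediate from (1).

For (ii), suppose $(c,a)\in\mathcal L$ with $c<1$; by (i) we may take $c>0$. If $P$ is concentrated at $\gamma$, then $g^P_{c,a}=c\lambda(\cdot,\gamma)$. By (7), multiplication by $c$ therefore takes superpredictions to superpredictions. For the $\gamma$ of Assumption 3, the superpredictions $c^j\lambda(\cdot,\gamma)$ tend to 0 pointwise. By Lemma 1, 0 is a superprediction, contrary to Assumption 4.

For (iii), let $(c_j,a_j)\in\mathcal L$ tend to $(c,a)$. Then $c\ge1$ by (ii). By (7) and Lemma 2, each $g^P_{c,a}$ is the limit of the superpredictions $g^P_{c_j,a_j}$. Lemma 1 and (7) give $(c,a)\in\mathcal L$. ∎

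*Proof of Theorem 1.* For $\beta\in\,]0,1[$ write $\eta:=\ln(1/\beta)$. The right-hand side of the inequality in (2) is $g^P_{c,c/\eta}(\omega)$. By (7),

$$c(\beta)=\inf\{c>0\mid(c,c/\eta)\in\mathcal L\},\qquad a(\beta)=\inf\{a>0\mid(a\eta,a)\in\mathcal L\}.$$

By (i), $c(\beta)$ is nonincreasing and $a(\beta)$ is nondecreasing, so the limits at 0 and 1 exist. By (ii), $c(\beta)\ge1$. It follows that $a(1)=\infty$, so $\beta=1$ contributes no point of $[0,\infty[^2$. Also, $a(0)=0$ whenever $c(0)<\infty$. Finally, (i) and (iii) give, for $c>0$,

$$(c,c/\eta)\in\mathcal L\iff c\ge c(\beta).\tag{8}$$

We now decide which points $(c,a)$ lie on the boundary of $\mathcal L$. By (ii), none with $c=0$ does, so let $c>0$.

Suppose first that $a>0$. Then $a=c/\eta$ for exactly one $\beta\in\,]0,1[$, and (8) leaves three cases.

- If $c>c(\beta)$, then $(c(\beta),a(\beta))$ belongs to $\mathcal L$ and is strictly smaller than $(c,a)$ in both coordinates. By (i), $(c,a)$ is interior to $\mathcal L$.
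- If $c<c(\beta)$, take $c'\in\,]c,c(\beta)[$. The point $(c',c'/\eta)$ is outside $\mathcal L$ and is strictly larger than $(c,a)$ in both coordinates. By (i), a neighborhood of $(c,a)$ misses $\mathcal L$.
- If $c=c(\beta)$, then $(c,a)=(c(\beta),a(\beta))$ belongs to $\mathcal L$ and is the limit of the points $(c',c'/\eta)\notin\mathcal L$ as $c'\uparrow c$. It is a boundary point.

Suppose now that $a=0$. By (i) and (iii), $(c,0)\in\mathcal L$ if and only if $(c,c/\eta)\in\mathcal L$ for all $\eta>0$. By (8), this means $c\ge\sup_\beta c(\beta)=c(0)$. Again there are three cases.

- If $c>c(0)$, then $\mathcal L$ contains the neighborhood $[c(0),\infty[\,\times[0,\infty[$ of $(c,0)$.
- If $c<c(0)$, then $(c,0)$ is outside the closed set $\mathcal L$.
- If $c=c(0)$, then $(c,0)=(c(0),a(0))$ belongs to $\mathcal L$ and is the limit of the points $(c',0)\notin\mathcal L$ as $c'\uparrow c$. It is a boundary point.

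This identifies the separation curve. The cases also show that the curve lies in $\mathcal L$, and that each point of $\mathcal L$ is coordinatewise at least some point of the curve. Together with (i), this gives the stated description of $\mathcal L$.

At a point outside $\mathcal L$ with $c>0$, E has a winning strategy by Theorem 2. In particular, by (ii), he has one in $\mathcal G(1/2,a)$, and the same strategy wins $\mathcal G(0,a)$. ∎

## 7. CONNECTIONS WITH LITERATURE

Theorem 1 is the main result of Vovk [11], stated here together with the description of the winner that accompanies it there. The original proof is the only earlier one in full generality that we know. Later treatments, such as Chernov et al. [4], Adamskiy et al. [1], and Mhammedi and Williamson [7], quote the optimality result from Vovk. Haussler et al. [5] prove a matching lower bound on the line $c=1$ for a class of smooth loss functions.

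In [11] the experts draw their predictions independently from $P$, and one must show that some expert is lucky enough. This takes Cramér transforms, the Fenchel–Moreau theorem, a large-deviation estimate derived from refinements of the central limit theorem, and a stopping-time argument that fixes the sequence of outcomes. Martin's determinacy theorem then supplies a winning strategy for E. Section 5 replaces all of this by the greedy grouping of Lemma 4. The separate analytic study of $c(\beta)$ and $a(\beta)$ also becomes unnecessary: their monotonicity is read off from the game, and their continuity is not used.

The routine parts of our proof are not new. The Aggregating Algorithm is due to Vovk [10] and generalizes the Weighted Majority Algorithm of Littlestone and Warmuth [6]. The arguments for Lemma 1, for Lemma 5(ii), and for the case $a=0$ in Section 4 are adapted from Lemma 12, Lemma 8, and Section 4 of [11], respectively. For $b=a$, the sum $S_t$ is a form of the usual exponential potential (Cesa-Bianchi and Lugosi [3, Chapter 3]). Chernov et al. [4, Section 2] use this sum and the language of superpredictions to prove the upper bound. They also note that the learner's one-step condition is equivalent to his being able to keep the sum from growing.

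Adversaries that divide the experts evenly are an old device as well. The closest relatives of our strategy that we know are Spencer's [9] analysis of Ulam's game with lies, its adaptation to binary prediction by Cesa-Bianchi et al. [2], and the drifting-game lower bounds of Mukherjee and Schapire [8]. They show that a bound obtained from a weight function is tight for large pools, in specific games where the number of lies or mistakes is limited in advance.

The step that we have not seen elsewhere is to compute the exponential weights with a parameter $b>a$. The learner's own guarantee (1) then makes every weight small, so the experts can be divided in nearly any prescribed proportions, for any loss function, until that guarantee fails.
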